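# A short convergence proof for Fukushima's class of outer approximation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukushima (1984) proposed outer approximation algorithms for maximizing a linear function over a compact convex set in $\mathbb{R}^n$. He proved that every limit point is optimal if the step parameters tend to zero with divergent sum and the cuts satisfy a uniform depth condition. His proof treats feasibility, the existence of one optimal limit point, and the optimality of all limit points in three separate stages. We obtain the same theorem, under the same assumptions, from a single descent inequality involving a quadratic penalty function. The argument also covers his two cutting plane procedures for a convex inequality over a compact convex set. For the first of these, Slater's condition can be replaced by feasibility.

**Keywords:** Outer approximation algorithm, cutting plane, convex program, quadratic penalty function.

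## 1. Introduction

Outer approximation methods solve a convex program through a sequence of subproblems with larger but simpler feasible sets. Fukushima [4] showed that, if a quadratic term with a growing weight is included in the objective of each subproblem, then old cuts may be discarded. His main theorem [4, Theorem 2.2] guarantees convergence whenever the feasible set is compact, the step parameters tend to zero with divergent sum, and the cuts are sufficiently deep.

The proof in [4], however, has three stages. The first shows that the iterates approach the feasible set, using an auxiliary projection and a perturbed contraction. The second finds one optimal limit point. The third excludes nonoptimal limit points, using the fact that the step lengths tend to zero.

We know of no other proof of this particular theorem, but later analyses of related methods are also divided into stages. Gibali, Reich and Zalas [5] treat strongly monotone variational inequalities, a class which excludes linear objectives, and obtain boundedness, feasibility and convergence in turn. Helou and Simões [6, Propositions 2 and 3] treat bilevel programs and run one convergence argument for each level. Nedić [7] and Wang and Bertsekas [11] couple feasibility with optimality, but their convergence theorems use square summable step parameters, which [4] does not require.

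This paper gives a proof in one stage. The basic projection inequality contains the squared step length, a term which the second and third stages in [4] discard. By the depth condition, this term dominates a quadratic penalty for the infeasibility of the *new* iterate, with a weight that eventually exceeds any given constant. Hence a late step which *ends* outside a given neighborhood of the optimal set must have moved closer to that set. The iterates therefore enter the neighborhood and cannot leave it. We need no prior proof that they are bounded, that they approach the feasible set, or that the step lengths tend to zero, and we extract no subsequences.

The ingredients are classical, and our contribution is their arrangement. Inequality (2.2) below is standard and appears in [4]. Lemma 2.1 is a form of the convergence principle for exterior penalty methods [2]. The device of entering a neighborhood and staying there comes from the subgradient method [8,10], where one must also estimate the steps that leave the neighborhood. Squared distances to the feasible set are used to absorb infeasibility in [7,11]. The closest work in spirit is that of Cabot [1] on hierarchical minimization, where the proximal steps are applied to a penalized objective. Here the penalty occurs only in the proof.

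Section 2 states the algorithm and contains the whole proof of the main theorem. Section 3 applies the same argument to the two cutting plane procedures of [4]. No lemma of [4] is invoked.

## 2. The basic algorithm and a proof of its convergence

Let $S\subset\mathbb{R}^n$ be a nonempty compact convex set, and consider

$$\text{maximize } cx \quad\text{subject to } x\in S. \tag{P}$$

Juxtaposition of vectors denotes the inner product, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{dist}[x,A]$ is the distance from $x$ to a set $A$. We write $f^*$ for the optimal value of (P) and $S^*$ for the set of optimal solutions, which is nonempty and compact.

**Basic algorithm** [4].

*Step 0.* Choose positive numbers $t_1,t_2,\dots$ and a point $x^1\in\mathbb{R}^n$. Put $k=1$.

*Step 1.* Choose a closed convex set $T_k\supset S$.

*Step 2.* Let $x^{k+1}$ be the unique solution of

$$\text{maximize } cx-\frac{1}{2t_k}\|x-x^k\|^2\quad\text{subject to } x\in T_k. \tag{SP$_k$}$$

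*Step 3.* Stop if $x^{k+1}=x^k$. Otherwise replace $k$ by $k+1$ and go to Step 1.

The hypotheses are those of [4].

**Condition C1.** $t_k\to0$ and $\sum_{k=1}^\infty t_k=+\infty$.

**Condition C2.** For some constant $\kappa\ge1$ and all $k$, $\operatorname{dist}[x^k,S]\le\kappa\operatorname{dist}[x^k,T_k]$.

For each positive integer $m$, define the penalty function

$$q_m(x)=f^*-cx+m\operatorname{dist}[x,S]^2 .$$

**Lemma 2.1.** *For every $\delta>0$ there is an $m$ such that $q_m(x)>1/m$ whenever $\operatorname{dist}[x,S^*]\ge\delta$.*

**Proof.** The sets $K_m=\{x\mid q_m(x)\le 1/m,\ \operatorname{dist}[x,S^*]\ge\delta\}$ are closed and decrease with $m$. They are bounded, because $S$ is bounded and so $q_m(x)$ grows quadratically with $\|x\|$. A point common to all of them would satisfy $\operatorname{dist}[x,S]=0$ and $cx\ge f^*$, and hence lie in $S^*$, which is impossible. By compactness, some $K_m$ is empty. □

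We can now prove the main theorem of [4].

**Theorem 2.2.** *Let $S$ be nonempty, compact and convex, and assume Conditions* C1 *and* C2*. If the basic algorithm stops, its last iterate solves* (P)*. Otherwise $\operatorname{dist}[x^k,S^*]\to0$. In particular, $\{x^k\}$ is bounded and all its limit points solve* (P)*.*

**Proof.** Put $d_k=\operatorname{dist}[x^k,S^*]$ and $r_k=\|x^{k+1}-x^k\|$. Since $x^{k+1}\in T_k$, Condition C2 gives $\operatorname{dist}[x^k,S]\le\kappa r_k$, and so

$$\operatorname{dist}[x^{k+1},S]\le(1+\kappa)\,r_k. \tag{2.1}$$

Let $z$ be the point of $S^*$ nearest to $x^k$. As $z\in T_k$, the first order optimality condition for (SP$_k$) gives $(x^k-x^{k+1})(x^{k+1}-z)\ge t_k\,c(z-x^{k+1})$. Expanding $d_k^2=\|(x^k-x^{k+1})+(x^{k+1}-z)\|^2$, we obtain

$$d_k^2\ \ge\ d_{k+1}^2+r_k^2+2t_k(f^*-cx^{k+1}). \tag{2.2}$$

If $x^{k+1}=x^k$, then this point is feasible by (2.1) and optimal by (2.2).

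Suppose that the algorithm does not stop. Fix $\delta>0$, take $m$ from Lemma 2.1, and choose $k_0$ so that $2m(1+\kappa)^2t_k\le1$ for $k\ge k_0$. For these $k$, (2.1) gives $r_k^2\ge2t_k m\operatorname{dist}[x^{k+1},S]^2$, and (2.2) yields

$$d_{k+1}^2\le d_k^2-2t_k\,q_m(x^{k+1}).$$

By the choice of $m$,

$$d_{k+1}\ge\delta\quad\Longrightarrow\quad d_{k+1}^2\le d_k^2-2t_k/m\qquad(k\ge k_0). \tag{2.3}$$

Since $\sum t_k=+\infty$, the inequality on the right cannot hold for every $k\ge k_0$. Thus $d_j<\delta$ for some $j>k_0$. But (2.3) also excludes $d_k<\delta\le d_{k+1}$, so $d_k<\delta$ for all $k\ge j$. As $\delta$ was arbitrary, $d_k\to0$. □

**Remark 2.3.** The theorem remains true for an unbounded closed convex set $S$, provided that $S^*$ is nonempty and bounded. Only the boundedness of the sets $K_m$ needs a new argument. They lie in the closed convex set $\{x\mid q_1(x)\le1\}$. An unbounded closed convex set in $\mathbb{R}^n$ contains a ray from each of its points [9, Theorems 8.3 and 8.4]. So, if this set were unbounded, there would be $z\in S^*$ and $u\ne0$ with

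$$\operatorname{dist}[z+\tau u,S]^2\le1+\tau\,cu\qquad\text{for all }\tau\ge0.$$

This forces $cu\ge0$. Moreover, the nonnegative convex function $\tau\mapsto\operatorname{dist}[z+\tau u,S]$ vanishes at $0$ and is $O(\sqrt\tau)$ as $\tau\to\infty$, so it vanishes for all $\tau\ge0$. The ray would then lie in $S^*$, a contradiction.

## 3. Cutting plane procedures for a convex inequality constraint

We now suppose that the feasible set of (P) is

$$S=\{x\in X\mid g(x)\le0\}\ne\emptyset, \tag{3.1}$$

where $X\subset\mathbb{R}^n$ is compact and convex and $g:\mathbb{R}^n\to\mathbb{R}$ is convex. In this setting we can penalize the constraint violation instead of the distance to $S$. Condition C2 may then be replaced by the following.

**Condition C3.** $x^1\in X$ and $T_k\subset X$ for all $k$. Moreover, there is a constant $\theta>0$ such that, whenever $g(x^k)>0$, some affine function $h_k$ satisfies

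$$h_k\le g\ \text{ on }\mathbb{R}^n,\qquad h_k\le0\ \text{ on }T_k,\qquad h_k(x^k)\ge\theta g(x^k).$$

A finite convex function on $\mathbb{R}^n$ is Lipschitz continuous on every compact set [9, Theorem 10.4]. We fix $L>0$ which is both a Lipschitz constant for $g$ on $X$ and an upper bound for $g$ on $\{x\mid\operatorname{dist}[x,X]\le1\}$.

**Theorem 3.1.** *Let $S$ be given by* (3.1)*, and assume Conditions* C1 *and* C3*. Then the conclusions of Theorem* 2.2 *hold.*

**Proof.** Put $p(x)=\max\{g(x),0\}$. If $g(x^k)>0$, then every unit vector $u$ satisfies

$$h_k(x^k+u)-h_k(x^k)\le g(x^k+u)\le L.$$

Thus the gradient of $h_k$ has norm at most $L$, and

$$\theta g(x^k)\le h_k(x^k)-h_k(x^{k+1})\le Lr_k.$$

It follows that $p(x^k)\le Lr_k/\theta$ for all $k$, and hence

$$p(x^{k+1})\le Mr_k,\qquad M=L(1+1/\theta). \tag{3.2}$$

Redefine $q_m(x)=f^*-cx+m\,p(x)^2$ for $x\in X$. Lemma 2.1 holds on $X$ with the same proof, since $X$ is compact, $p$ is continuous, and the zeros of $p$ in $X$ form $S$. The proof of Theorem 2.2 used Condition C2 only through (2.1). It therefore applies with (3.2), $p$ and $M$ in place of (2.1), $\operatorname{dist}[\cdot,S]$ and $1+\kappa$. □

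Both procedures of [4] start from $x^1\in X$. At iteration $k$ they choose a point $y^k$, a number $\epsilon_k\ge0$ and an $\epsilon_k$-subgradient $\gamma^k$ of $g$ at $y^k$. This means that

$$h_k(x)=g(y^k)+\gamma^k(x-y^k)-\epsilon_k$$

satisfies $h_k\le g$ on $\mathbb{R}^n$. The set $T_k$ consists of the points of $X$ which satisfy $h_k(x)\le0$ and an arbitrary selection of the earlier cuts $h_i(x)\le0$. If $g(x^k)\le0$, then $y^k=x^k$ and $\epsilon_k\ge0$ is arbitrary. If $g(x^k)>0$, the choices are as follows, with a fixed $\beta\in[0,1)$.

**Procedure A** ([4, Algorithm 3.2], which generalizes [3]). Take $y^k=x^k$ and $\epsilon_k\le\beta g(x^k)$.

**Procedure B** ([4, Algorithm 3.5]). A number $\lambda\in(0,1)$ and a point $a\in X$ with $g(a)<0$ are fixed in advance. Let $\lambda_k$ be the first of $\lambda,\lambda^2,\dots$ for which $y^k=\lambda_ka+(1-\lambda_k)x^k$ satisfies $g(y^k)>0$. Take

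$$\epsilon_k\le g(y^k)-\beta\lambda_k(1+\lambda_k)^{-1}g(a).$$

**Corollary 3.2.** *Let $S$ be given by* (3.1)*, and assume Condition* C1*. Then the conclusions of Theorem* 2.2 *hold for Procedure* A*. They also hold for Procedure* B*, whose definition requires a point $a\in X$ with $g(a)<0$.*

**Proof.** Since $h_i\le g$ for every $i$, we have $S\subset T_k\subset X$. Only the last inequality of Condition C3 remains to be checked, so let $g(x^k)>0$. For Procedure A it holds with $\theta=1-\beta$.

For Procedure B, we have $h_k(y^k)=g(y^k)-\epsilon_k\ge\beta\lambda_kg(a)$ and $h_k(a)\le g(a)$. As $h_k$ is affine,

$$(1-\lambda_k)h_k(x^k)=h_k(y^k)-\lambda_kh_k(a)\ge(1-\beta)\lambda_k|g(a)|.$$

The point $v=x^k+(\lambda_k/\lambda)(a-x^k)\in X$ is either $a$ or the last rejected trial point, so $g(v)\le0$. If $D>0$ bounds the diameter of $X$, then

$$g(x^k)\le L\|x^k-v\|\le LD\lambda_k/\lambda.$$

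The last two displays give the required inequality with $\theta=(1-\beta)\lambda|g(a)|/(LD)$. □

Corollary 3.2 contains Theorems 3.4 and 3.7 of [4]. The former is proved there under Slater's condition, whereas here $S$ need only be nonempty. For strongly monotone variational inequalities, it is already known that exact subgradient cuts need no such condition [5].
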